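# One Swap Suffices: A Short Proof of Amplification by Differentially Oblivious Shuffling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the shuffle model, $n$ users randomize their data and a trusted party hides who sent which message. Gordon, Katz, Liang, and Xu showed that this party can be replaced by an $(\epsilon,\delta)$-*differentially oblivious* protocol, which need only obscure a swap of two honest users' messages. Suppose the server and up to $t$ users are semi-honestly corrupted, and the randomizer is $\epsilon_0$-locally differentially private with $\epsilon_0\le\frac12\log((n-t)/\log(1/\delta'))$. Their main theorem gives $(\epsilon+\epsilon',\delta+\delta')$-differential privacy with $\epsilon'=O\big((1\wedge\epsilon_0)e^{\epsilon_0}\sqrt{\log(1/\delta')/(n-t)}\big)$.

We give a short, self-contained proof of this theorem. By averaging over permutations and taking a minimum, we turn any test on the adversary's view into a test on the "privacy blanket" view. No matching or composition theorem is needed. We also recover their theorem on randomized response, under the hypothesis their proof uses: privacy with a trusted shuffler must persist when the adversary learns which users randomized.

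## 1 Introduction

In the *shuffle model* of differential privacy [2, 3, 5], each user applies a local randomizer to its input, and the server receives only the multiset of results. Anonymity amplifies the privacy of the randomizer. The *privacy blanket* of Balle et al. [1] explains why: some users send messages that do not depend on their inputs, and the message of a targeted user is hidden among these.

Gordon, Katz, Liang, and Xu [7] asked how much anonymity this requires. They call a shuffle protocol *differentially oblivious* if swapping two honest users' messages changes the adversary's view only slightly, and they prove that this suffices for amplification. The difficulty is that the guarantee degrades with every swap, while a general rearrangement takes many swaps. To use only one, they duplicate and match the message vectors consistent with a given multiset. For randomized response the matching comes from Hall's theorem. General randomizers need a second construction, with weighted duplicates and a separate treatment of repeated values.

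**Our contributions.** We show that these constructions are unnecessary. Fix the messages of the target and the blanket users, and assign them to those users in random order. The probability of any adversarial event then depends on which message the target receives by at most $(\epsilon,\delta)$. The smallest of these probabilities depends only on the multiset, so it can serve as a test against a trusted shuffler.

This transfers every bound on the blanket view to the real protocol, at an additive cost of $(\epsilon,\delta)$ (Theorem 3.1). One argument covers discrete and continuous messages, with or without repetitions. A Chernoff bound then gives the main theorem of Gordon et al. [7, Theorem 3.9] over its whole parameter range, with explicit constants (Theorem 4.1). As in their work, corruptions are semi-honest and the randomizer satisfies pure local differential privacy. The only outside fact we use is Hoeffding's lemma.

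Their theorem on randomized response [7, Theorem 3.1] needs a qualification. As worded, it assumes only that the mechanism is differentially private with a trusted shuffler. Footnote 3 of that paper acknowledges that its proof needs more, namely privacy against an adversary who also learns which honest users randomized their inputs. We prove the theorem under this same stronger hypothesis (Theorem 4.3), and we do not prove it under the weaker one. Theorem 4.1 has no hypothesis of this kind.

### 1.1 Related Work

**Differentially oblivious shuffling.** After [7], Zhou and Shi [11] obtained the optimal dependence $e^{\epsilon_0/2}$ in place of $e^{\epsilon_0}$. Zhou, Shi, Chan, and Maimon [12] introduced *neighbor-preserving* differential obliviousness, proved a general composition theorem for it, and derived optimal amplification as an application. These are the closest works to ours. Our proof also yields the dependence $e^{\epsilon_0/2}$ in the usual parameter range, without an intermediate privacy notion. We claim a simpler argument, not a new rate.

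**Amplification with a trusted shuffler.** The blanket view, and the expression of its density as an average over messages, are due to Balle et al. [1]; see also Su, Cheng, and Wang [10]. Our choice of blanket in Section 4 is the "clone" decomposition of Feldman, McMillan, and Talwar [6].

**Proof techniques.** Truncating a probability at 1, so that $\delta$ is not multiplied by $e^{\epsilon'}$, is standard in composition proofs [4] and is also used in [7]. Reasoning about tests instead of couplings is in the spirit of Sato's witness-free liftings [9].

## 2 Definitions

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $a\wedge b=\min\{a,b\}$. All sets and functions are measurable, and a function of a multiset means a symmetric function of its elements.

**Differential privacy.** Random variables $X,X'$ are *$(\epsilon,\delta)$-close* if $\Pr[X\in V]\le e^\epsilon\Pr[X'\in V]+\delta$ for every set $V$, and the same holds with $X,X'$ exchanged. Applying this to the sets $\{u>s\}$ and integrating over $s\in[0,1]$ gives
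$$\mathbb E[u(X)]\le e^\epsilon\,\mathbb E[u(X')]+\delta\qquad\text{for every $[0,1]$-valued function }u.\tag{1}$$
A randomizer $\mathcal R$ is *$\epsilon_0$-LDP* if $\mathcal R(x)$ and $\mathcal R(x')$ are $(\epsilon_0,0)$-close for all $x,x'$. *Randomized response* $\mathcal R_{\gamma,D}$ outputs a uniform element of a finite domain $D$ with probability $\gamma$, and its input otherwise.

**Protocols.** A *shuffle protocol* $\Sigma$ takes one message from each of $n$ users and gives the server their multiset. In the protocol $\Pi^\Sigma$, each user $i$ computes $y_i\leftarrow\mathcal R(x_i)$, and the parties run $\Sigma$ on these messages. We write $\Pi^{\mathcal S}$ when a trusted shuffler is used instead.

The adversary is a set $A$ consisting of the server and at most $t<n$ users. These parties follow the protocol and pool their views. The next two definitions are from [7].

**Definition 2.1.** *$\Pi^\Sigma$ is* $(\epsilon,\delta)$-DP for $t$ corrupted users *if, for every such $A$, its views on any two input vectors that differ at one honest user are $(\epsilon,\delta)$-close.*

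**Definition 2.2.** *$\Sigma$ is* $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users *if, for every such $A$, its views on any two message vectors that differ by swapping two honest users' messages are $(\epsilon,\delta)$-close.*

**The blanket view.** Fix $A$ and the inputs of its users. Number the honest users $1,\dots,m$, so $m\ge n-t$, and call user $m$ the *target*. Let $\mu_1,\dots,\mu_{m-1}$ be the message distributions of the other honest users. A distribution $\omega$ is a *blanket of weight $\beta$* if $\mu_i\ge\beta\omega$ for all $i<m$. We can then write $\mu_i=\beta\omega+(1-\beta)\nu_i$ for distributions $\nu_i$.

If the target's message has distribution $\mu$, the honest messages $\mathbf y=(y_1,\dots,y_m)$ can be generated as follows.

1. Form a set $B$ that contains $m$, and contains each $i<m$ independently with probability $\beta$.
2. Independently draw $y_m\leftarrow\mu$, draw $y_i\leftarrow\omega$ for $i\in B\setminus\{m\}$, and draw $y_i\leftarrow\nu_i$ for $i\notin B$.

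We write $\Pr_\mu$ and $\mathbb E_\mu$ for this experiment. The *blanket view* is
$$W=\big(B,\ (y_i)_{i\notin B},\ \text{the multiset }\{y_i\}_{i\in B}\big).$$
Let $W_\mu$ denote this view, and let $\mathrm{VIEW}_\mu$ denote the view of $A$ in $\Pi^\Sigma$, when the target's message is drawn from $\mu$.

## 3 From the Blanket to the Protocol

We first show that the real view is almost as private as the blanket view.

**Theorem 3.1.** *Let $\Sigma$ be $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users. Fix $A$, its inputs, distributions $\mu_1,\dots,\mu_{m-1}$, and a blanket as above. For any $\mu,\mu'$, if $W_\mu$ and $W_{\mu'}$ are $(\epsilon',\delta')$-close, then $\mathrm{VIEW}_\mu$ and $\mathrm{VIEW}_{\mu'}$ are $(\epsilon+\epsilon',\delta+\delta')$-close.*

**Overview of the proof.** Fix a set $V$ of views. Let $F_j$ be the probability of $V$ when the target is handed the message of user $j\in B$, and the other messages of $B$ are dealt at random to the rest of $B$. The true probability of $V$ is the expectation of $F_m$, because blanket messages are identically distributed. Any two $F_j$ are close, because one swap changes the target's message. So $F_m$ is close to $\min_jF_j$, which can be computed from $W$.

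### 3.1 Notation

Let $f(\mathbf y)$ be the probability that the view of $A$ lies in $V$ when the honest messages are $\mathbf y$. Apply Definition 2.2 for each fixing of the coins that corrupted users supply to $\mathcal R$, and average over those coins. This gives
$$f(\mathbf y)\le e^\epsilon f(\mathbf y')+\delta\qquad\text{whenever $\mathbf y'$ is $\mathbf y$ with two entries swapped.}\tag{2}$$

A *permutation of $B$* is a permutation $\pi$ of $[m]$ that fixes every index outside $B$. Write $\mathbf y\circ\pi=(y_{\pi(1)},\dots,y_{\pi(m)})$. For $j\in B$, define
$$F_j(B,\mathbf y)=\text{the average of } f(\mathbf y\circ\pi)\text{ over all permutations $\pi$ of $B$ with }\pi(m)=j .$$

### 3.2 Step 1: Using the Symmetry of the Blanket

**Lemma 3.2.** *For every $\mu$, we have $\Pr[\mathrm{VIEW}_\mu\in V]=\mathbb E_\mu[F_m]$.*

*Proof.* The left side is $\mathbb E_\mu[f(\mathbf y)]$. Given $B$, the entries of $\mathbf y$ are independent, and those indexed by $B\setminus\{m\}$ are identically distributed. So $\mathbf y\circ\pi$ is distributed as $\mathbf y$ for every permutation $\pi$ of $B$ that fixes $m$. Average over these $\pi$. $\square$

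### 3.3 Step 2: Using One Swap

**Lemma 3.3.** *The quantity $u=\min\{1,\ e^\epsilon\min_{j\in B}F_j\}$ is a function of $W$, and for all $B,\mathbf y$ it satisfies*
$$F_m\le u+\delta\qquad\text{and}\qquad u\le e^\epsilon F_m .$$

*Proof.* If $\sigma$ is a permutation of $B$, then $F_j(B,\mathbf y\circ\sigma)=F_{\sigma(j)}(B,\mathbf y)$. Reordering the messages of $B$ thus leaves $\min_jF_j$ unchanged, so $u$ depends only on $W$.

Fix $j\in B\setminus\{m\}$, and let $\tau$ be the transposition of $j$ and $m$. The map $\pi\mapsto\tau\pi$ is a bijection from the permutations of $B$ with $\pi(m)=m$ to those with $\pi(m)=j$. The vectors $\mathbf y\circ\pi$ and $\mathbf y\circ(\tau\pi)$ differ by one swap. Averaging (2) over $\pi$ gives $F_m\le e^\epsilon F_j+\delta$, which also holds trivially for $j=m$. Together with $F_m\le1$, this proves the first inequality. The second holds because $m\in B$. $\square$

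### 3.4 Completing the Proof

Since $u$ is a $[0,1]$-valued function of $W$, we may apply (1) to it. With the two lemmas, this gives
$$\begin{aligned}
\Pr[\mathrm{VIEW}_\mu\in V]=\mathbb E_\mu[F_m]
&\le \mathbb E_\mu[u]+\delta\\
&\le e^{\epsilon'}\,\mathbb E_{\mu'}[u]+\delta'+\delta\\
&\le e^{\epsilon+\epsilon'}\,\mathbb E_{\mu'}[F_m]+\delta'+\delta
= e^{\epsilon+\epsilon'}\Pr[\mathrm{VIEW}_{\mu'}\in V]+\delta+\delta' .
\end{aligned}$$
Exchanging $\mu$ and $\mu'$ gives the other direction. This proves Theorem 3.1. $\square$

## 4 Explicit Privacy Guarantees

The sharper numerical bounds of Balle et al. [1] are bounds on the blanket view (see [10, Section 3.2]), so Theorem 3.1 applies to them as they stand. To keep the proof self-contained, we bound this view directly.

### 4.1 Arbitrary $\epsilon_0$-LDP Randomizers

**Theorem 4.1.** *Let $\Sigma$ be $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users, let $\mathcal R$ be $\epsilon_0$-LDP, and let $\delta'\in(0,1)$. Then $\Pi^\Sigma$ is $(\epsilon+\epsilon',\delta+\delta')$-DP for $t$ corrupted users, where*
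$$\tanh\frac{\epsilon'}2=(1\wedge\kappa)\tanh\frac{\epsilon_0}2,\qquad \kappa=\sqrt{\frac{3e^{\epsilon_0}\log(2/\delta')}{n-t}} .\tag{3}$$
*Moreover, if $\epsilon_0\le\frac12\log((n-t)/\log(1/\delta'))$, the same conclusion holds with*
$$\epsilon'=11\,(1\wedge\epsilon_0)\,e^{\epsilon_0}\sqrt{\frac{\log(1/\delta')}{n-t}} .\tag{4}$$

The second statement is [7, Theorem 3.9] with an explicit constant. We begin with the bound on the blanket view.

**Lemma 4.2.** *Suppose $\omega=(\mu+\mu')/2$ is a blanket of weight $\beta$, and $|\mu-\mu'|\le\rho(\mu+\mu')$ as measures, where $\rho>0$. Let $\tanh(\epsilon'/2)=\theta\rho$ with $\theta\in(0,1]$. Then $W_\mu$ and $W_{\mu'}$ are $(\epsilon',\,2e^{-\beta m\theta^2/3})$-close. If $\theta=1$, they are $(\epsilon',0)$-close.*

*Proof.* Write $\mu=(1+r)\omega$ and $\mu'=(1-r)\omega$, where $|r|\le\rho$ and $r$ has mean zero under $\omega$. Let $\bar r$ be the average of $r(y_j)$ over $j\in B$; it is a function of $W$.

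Under $\Pr_\omega$, the messages in $B$ are i.i.d. given $B$, and $W$ ignores their order. So for every bounded function $g$,
$$\mathbb E_\mu[g(W)]=\mathbb E_\omega[(1+r(y_m))\,g(W)]=\mathbb E_\omega[(1+\bar r)\,g(W)].$$
Thus $W_\mu$ has density $1+\bar r$ with respect to $W_\omega$, and likewise $W_{\mu'}$ has density $1-\bar r$. As $e^{\epsilon'}=(1+\theta\rho)/(1-\theta\rho)$, we have $1+\bar r\le e^{\epsilon'}(1-\bar r)$ whenever $\bar r\le\theta\rho$. Hence for every set $E$,
$$\Pr[W_\mu\in E]\le e^{\epsilon'}\Pr[W_{\mu'}\in E]+\Pr\nolimits_\mu[\bar r>\theta\rho].$$
The last term is zero if $\theta=1$.

To bound it in general, let $X_j=\theta\,r(y_j)/\rho-\theta^2$ for $j\in B$, and $X_j=0$ otherwise. These variables are independent, and $X_m\le\theta-\theta^2\le1/4$. Hoeffding's lemma [8] states that $\mathbb E[e^{\theta Z}]\le e^{\theta^2/2}$ if $Z\in[-1,1]$ has mean zero. So for $j<m$,
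$$\mathbb E_\mu[e^{X_j}]\le1-\beta+\beta e^{-\theta^2/2}\le1-\beta\theta^2/3 ,$$
where the second step uses $\theta\le1$. Markov's inequality now gives
$$\Pr\nolimits_\mu[\bar r>\theta\rho]=\Pr\nolimits_\mu\Big[\sum_jX_j>0\Big]\le e^{1/4}e^{-\beta(m-1)\theta^2/3}\le e^{7/12}e^{-\beta m\theta^2/3}\le2e^{-\beta m\theta^2/3}.$$
The hypotheses are symmetric in $\mu$ and $\mu'$, so the other direction follows. $\square$

*Proof of Theorem 4.1.* The case $\epsilon_0=0$ is trivial, so assume $\epsilon_0>0$. Fix $A$ and two input vectors that differ at one honest user, whom we take as the target. Let $\mu,\mu'$ be its two message distributions.

Local privacy gives $\mu_i\ge e^{-\epsilon_0}\mu$ and $\mu_i\ge e^{-\epsilon_0}\mu'$ for all $i<m$. So $(\mu+\mu')/2$ is a blanket of weight $\beta=e^{-\epsilon_0}$. It also gives $e^{-\epsilon_0}\mu'\le\mu\le e^{\epsilon_0}\mu'$, that is, $|\mu-\mu'|\le\rho(\mu+\mu')$ with $\rho=\tanh(\epsilon_0/2)$.

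Apply Lemma 4.2 with $\theta=1\wedge\kappa$. Since $m\ge n-t$, the blanket views are $(\epsilon',\delta')$-close for the $\epsilon'$ in (3). Theorem 3.1 gives the first statement.

It remains to compare (3) with (4). If $\kappa\le1/2$, then $\operatorname{artanh}z\le4z/3$ for $0\le z\le1/2$ gives
$$\epsilon'\le3\rho\kappa\le3(1\wedge\epsilon_0)\kappa.\tag{5}$$
If $\kappa>1/2$, then $\epsilon'\le\epsilon_0\le(1\wedge\epsilon_0)e^{\epsilon_0/2}\le2(1\wedge\epsilon_0)e^{\epsilon_0/2}\kappa$. In both cases $\epsilon'\le3(1\wedge\epsilon_0)e^{\epsilon_0/2}\kappa$.

For $\delta'\le3/4$ we have $\log(2/\delta')\le4\log(1/\delta')$, so (4) follows from $3\sqrt{12}<11$. Appendix A treats the degenerate range $\delta'>3/4$, the only place where the restriction on $\epsilon_0$ is used. $\square$

When $\kappa\le1/2$, inequality (5) gives the dependence $e^{\epsilon_0/2}$ of [11, 12].

### 4.2 Randomized Response

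**Theorem 4.3.** *Let $\Sigma$ be $(\epsilon,\delta)$-differentially oblivious for $t$ corrupted users, let $\mathcal R=\mathcal R_{\gamma,D}$, and let $\delta'\in[0,1)$. Then $\Pi^\Sigma$ is $(\epsilon+\epsilon',\delta+\delta')$-DP for $t$ corrupted users under either of the following conditions.*

*(a) $\Pi^{\mathcal S}$ is $(\epsilon',\delta')$-DP for $t$ corrupted users even when the adversary is told which honest users replaced their inputs by uniform values.*

*(b) $0<\epsilon'\le1$, $\delta'>0$, and $\gamma\ge 8|D|\log(2/\delta')/((n-t)\,\epsilon'^2)$.*

Part (a) is [7, Theorem 3.1] with the hypothesis used in its proof. Part (b) covers the choice of $\gamma$ in [7, Corollary 2.3] for $\epsilon'\le1$, the range in which Balle et al. [1, Theorem 3.1] establish that choice.

*Proof.* Fix $A$, and let the target's two inputs be $a\ne a'$.

For (a), use the uniform distribution on $D$ as a blanket of weight $\gamma$, with $\nu_i$ the point mass at $x_i$. The enlarged view in (a) determines $B$, and hence the messages $y_i=x_i$ outside $B$. Removing these and the corrupted users' messages from the server's multiset leaves $\{y_i\}_{i\in B}$. So $W$ is the same function of the enlarged view for both inputs. The blanket views are therefore $(\epsilon',\delta')$-close, and Theorem 3.1 applies.

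For (b), first let $\mu,\mu'$ be the point masses at $a,a'$. Then $(\mu+\mu')/2$ is a blanket of weight $\beta=2\gamma/|D|$. Take $\rho=1$ and $\theta=\tanh(\epsilon'/2)\ge0.46\,\epsilon'$, so that $\beta m\theta^2/3\ge\log(2/\delta')$. By Lemma 4.2 and Theorem 3.1, $\mathrm{VIEW}_\mu$ and $\mathrm{VIEW}_{\mu'}$ are $(\epsilon+\epsilon',\delta+\delta')$-close. The two actual views arise by mixing each of these, with the same weight $\gamma$, with the view in which the target sends a uniform message. Such mixing preserves closeness. $\square$

## A Theorem 4.1 for $\delta'>3/4$

We show that $\epsilon'=0$ suffices in this range, which implies (4). Keep $\beta=e^{-\epsilon_0}$ and $\rho=(1-\beta)/(1+\beta)$ from the proof of Theorem 4.1. The restriction on $\epsilon_0$ gives $\delta'\ge e^{-\beta^2m}$. By the densities found in Lemma 4.2, the statistical distance between $W_\mu$ and $W_{\mu'}$ is $d=\mathbb E_\omega|\bar r|$.

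If $\beta m\le2$, then $d\le\rho\le e^{-2\beta}\le e^{-\beta^2m}\le\delta'$.

If $\beta m>2$, we use that $\bar r$, given $B$, is an average of $|B|$ independent mean-zero variables in $[-1,1]$. Since $|B|-1$ is binomial with parameters $m-1$ and $\beta$,
$$d^2\le\mathbb E_\omega[\bar r^2]\le\mathbb E\big[1/|B|\big]=\frac{1-(1-\beta)^m}{\beta m}<\frac12 ,$$
so $d<3/4<\delta'$.

In both cases the blanket views are $(0,\delta')$-close, and Theorem 3.1 applies. $\square$
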